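# Uniform Bounds for Sketched Bilinear Forms from a Self-Normalized Hanson–Wright Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A random sketch preserves inner products between two sets when an associated family of random quadratic forms concentrates uniformly. Deb, Li, Shrivastava and Banerjee (2025) bounded the deviation of such a family in terms of the radii and $\gamma_2$ functionals of two sets of matrices. We give a short proof of their theorem with the same parameters. The key observation is that a centered quadratic form $\xi^\top A\xi-\mathbb E\,\xi^\top A\xi$ becomes sub-Gaussian when divided by $\|A\xi\|_2+\|A\|_F$. This follows in a few lines from the Hanson–Wright inequality for a single matrix. One chaining argument and a quadratic inequality then give the theorem, without decoupling, symmetrization, contraction or the majorizing measures theorem. The proof includes the Krahmer–Mendelson–Rauhut bound as a special case, and it also applies to dependent vectors with the convex concentration property.

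## 1 Introduction

A sketch replaces a vector $x\in\mathbb R^d$ by a shorter vector $\mathbf Sx$, where $\mathbf S$ is a random matrix. The Johnson–Lindenstrauss lemma and the restricted isometry property describe when this nearly preserves lengths. Analyses of sketched regression, federated learning and bandits also need $\langle \mathbf Sx,\mathbf Sy\rangle$ to stay close to $\langle x,y\rangle$, with $x$ and $y$ ranging over two sets that may differ greatly in size.

Listing the entries of $\mathbf S$ in a random vector $\xi$ turns this into a question about *random quadratic forms*. For two sets of matrices $\mathcal M$ and $\mathcal N$, the quantity to control is

$$
C_{\mathcal M,\mathcal N}(\xi)=\sup_{M\in\mathcal M,\;N\in\mathcal N}\big|\xi^\top M^\top N\xi-\mathbb E\,\xi^\top M^\top N\xi\big|. \tag{1}
$$

Krahmer, Mendelson and Rauhut (2014) treated a single set with $M=N$, and Dirksen (2015, Theorem 6.5) improved their bound and simplified its proof. The two-set bound is the main theorem of Deb et al. (2025, Theorem 3.1).

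All three proofs face the same obstacle. A quadratic form has a sub-exponential tail, so direct chaining produces a $\gamma_1$ functional, which is too large. They get around this by *decoupling*: one occurrence of $\xi$ is replaced by an independent copy, which makes the increments conditionally sub-Gaussian. In Deb et al., this leaves a diagonal process, which needs symmetrization, contraction, a second decoupling inequality and a second chaining theorem. Their proof also imports a moment bound for $\sup_N\|N\xi\|_2$ from Krahmer et al., whose derivation uses the majorizing measures theorem.

We show that the increments are already sub-Gaussian, without decoupling, when measured on a suitable random scale. Our contributions are as follows.

1. **A Self-Normalized Inequality.** With probability at least $1-4e^{-u}$, the form $\xi^\top A\xi$ is within $3\sqrt u\,(\|A\xi\|_2+\|A\|_F)$ of its mean (Lemma 3.2). No term is linear in $u$.

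2. **A Short Proof of the Uniform Deviation Bound.** Section 3.1 gives the complete proof of the theorem of Deb et al. Its only outside ingredient is the Hanson–Wright inequality for one fixed matrix, which we also prove in Appendix B. No result about suprema of random processes is assumed.

3. **Consequences.** The proof covers some vectors with dependent coordinates (Section 4). The bound for sums of $T$ independent forms follows from the theorem by a substitution, with a better tail than that of Deb et al. (Section 5).

The chaining decomposition and the closing quadratic inequality are adapted from Krahmer et al. The new step is Lemma 3.2, which lets both act directly on (1). Appendix A gives detailed credits.

## 2 Preliminaries

**Notation.** Matrices are real. We write $\|A\|$ for the operator norm $\|A\|_{2\to2}$ and $\|A\|_F$ for the Frobenius norm, and we often use $\|AB\|_F\le\|A\|\,\|B\|_F$. The symbol $\lesssim$ hides an absolute constant. Sets of matrices are nonempty and bounded, so the complexities below are finite. By continuity, our suprema can be taken over countable dense subsets and are measurable.

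**Random Quadratic Forms.** For a random vector $\xi\in\mathbb R^n$ and $A\in\mathbb R^{n\times n}$, put

$$
Z(A)=\xi^\top A\xi-\mathbb E\,\xi^\top A\xi .
$$

The map $Z$ is linear, and $Z(A^\top)=Z(A)$. A mean-zero variable $X$ is *$L$-sub-Gaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2L^2/2}$ for all real $\lambda$. The other usual definitions change $L$ only by an absolute factor (Vershynin, 2018, Proposition 2.5.2).

**Theorem 2.1 (Hanson–Wright; see Rudelson and Vershynin, 2013).** *Let $\xi\in\mathbb R^n$ have independent, mean-zero, $L$-sub-Gaussian coordinates, and let $K=32L^2$. Then*

$$
\mathbb E\|A\xi\|_2^2\le K\|A\|_F^2 \qquad\text{for every matrix $A$ with $n$ columns,} \tag{2}
$$

$$
\mathbb P\Big(|Z(A)|>K\big(\sqrt u\,\|A\|_F+u\|A\|\big)\Big)\le 2e^{-u}\qquad\text{for all }A\in\mathbb R^{n\times n},\ u>0. \tag{3}
$$

The uniform bound involves two kinds of complexity of a set of matrices $\mathcal A$.

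**Definition 2.1 (Radii).** Set $d_F(\mathcal A)=\sup_{A\in\mathcal A}\|A\|_F$ and $d_{2\to2}(\mathcal A)=\sup_{A\in\mathcal A}\|A\|$.

**Definition 2.2 (Talagrand's $\gamma_2$ functional).** A sequence $(T_r)_{r\ge0}$ of subsets of $\mathcal A$ is *admissible* if $|T_0|=1$ and $|T_r|\le2^{2^r}$. Set

$$
\gamma_2(\mathcal A)=\inf_{(T_r)\text{ admissible}}\ \sup_{A\in\mathcal A}\ \sum_{r\ge0}2^{r/2}\min_{B\in T_r}\|A-B\| .
$$

The metric is always the operator norm. For sets of vectors, this is the Euclidean norm.

## 3 Main Result

**Assumption 1.** *The coordinates of $\xi\in\mathbb R^n$ are independent, mean-zero and $L$-sub-Gaussian.*

**Theorem 3.1 (Uniform deviation bound; Deb et al., 2025).** *Let $\mathcal M,\mathcal N\subset\mathbb R^{m\times n}$, and let $\xi$ satisfy Assumption 1. Put*

$$
\begin{aligned}
\sigma&=\min\big\{d_F(\mathcal M)\,d_{2\to2}(\mathcal N),\ d_F(\mathcal N)\,d_{2\to2}(\mathcal M)\big\},\\
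W&=\gamma_2(\mathcal M)\big[\gamma_2(\mathcal N)+d_F(\mathcal N)\big]+\gamma_2(\mathcal N)\big[\gamma_2(\mathcal M)+d_F(\mathcal M)\big],\\
V&=\gamma_2(\mathcal M)\,d_{2\to2}(\mathcal N)+\gamma_2(\mathcal N)\,d_{2\to2}(\mathcal M)+\sigma,\\
U&=d_{2\to2}(\mathcal M)\,d_{2\to2}(\mathcal N).
\end{aligned}
$$

*There are $c_1,c_2>0$, depending only on $L$, such that for every $\epsilon>0$,*

$$
\mathbb P\big(C_{\mathcal M,\mathcal N}(\xi)\ge c_1W+\epsilon\big)\le2\exp\Big(-c_2\min\Big\{\frac{\epsilon^2}{V^2},\frac{\epsilon}{U}\Big\}\Big).
$$

**Remark 3.1.** Deb et al. list the matrices of $\mathcal N$ as $n\times m$. We use $m\times n$, the shape for which (1) is defined. Taking $\mathcal M=\mathcal N$ gives Theorem 3.1 of Krahmer et al. (2014). Taking the singletons $\mathcal M=\{I\}$ and $\mathcal N=\{A\}$ gives back (3) up to constants. The proof below thus derives the theorem from its own special case with no supremum.

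### 3.1 Proof of Main Result

We use Assumption 1 only through (2) and (3). Replacing $\xi$ by $\xi/\sqrt K$ divides (1) by $K$, so we assume that (2) and (3) hold with $K=1$. There are three steps.

**1. Self-normalizing a single quadratic form.** The linear term in (3) comes from a few large singular values. We treat those by Cauchy–Schwarz.

**Lemma 3.2.** *For each $A\in\mathbb R^{n\times n}$ and $u>0$, with probability at least $1-4e^{-u}$,*

$$
|Z(A)|\le3\sqrt u\,\big(\|A\xi\|_2+\|A\|_F\big).
$$

*Proof.* Let $P$ be the orthogonal projection onto the span of the left singular vectors of $A$ whose singular values exceed $\|A\|_F/\sqrt u$. The squared singular values sum to $\|A\|_F^2$, so $\|P\|_F^2=\operatorname{rank}P\le u$. The remainder $B=A-PA$ satisfies $\|B\|_F\le\|A\|_F$ and $\|B\|\le\|A\|_F/\sqrt u$.

Apply (3) to $B$ and to $P$, and (2) to $P$. With probability at least $1-4e^{-u}$,

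$$
|Z(B)|\le2\sqrt u\,\|A\|_F\qquad\text{and}\qquad\|P\xi\|_2^2=\mathbb E\|P\xi\|_2^2+Z(P)\le3u .
$$

On this event, Cauchy–Schwarz and (2) give

$$
|Z(PA)|\le|\langle P\xi,A\xi\rangle|+\mathbb E|\langle P\xi,A\xi\rangle|\le\sqrt{3u}\,\|A\xi\|_2+\sqrt u\,\|A\|_F .
$$

The lemma follows from $Z(A)=Z(B)+Z(PA)$. $\square$

Define the *random radius* of a set $\mathcal A\subset\mathbb R^{m\times n}$ by

$$
R(\mathcal A)=\sup_{A\in\mathcal A}\|A\xi\|_2+d_F(\mathcal A).
$$

For fixed $D\in\mathbb R^{m\times n}$ and $A\in\mathcal A$, Lemma 3.2 applied to $D^\top A$ shows that

$$
|Z(D^\top A)|\le3\sqrt u\,\|D\|\,R(\mathcal A)\qquad\text{with probability at least }1-4e^{-u}. \tag{4}
$$

**2. Chaining.** Inequality (4) is a sub-Gaussian increment bound in the operator norm, so chaining it produces $\gamma_2$.

**Lemma 3.3.** *For any $\mathcal M,\mathcal N\subset\mathbb R^{m\times n}$ and $u\ge1$, with probability at least $1-\frac13e^{-u}$,*

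$$
C_{\mathcal M,\mathcal N}(\xi)\lesssim\gamma_2(\mathcal M)R(\mathcal N)+\gamma_2(\mathcal N)R(\mathcal M)+\sqrt u\,\sigma+uU. \tag{5}
$$

*Proof.* Choose an admissible sequence of $\mathcal M$ whose value in Definition 2.2 is at most $2\gamma_2(\mathcal M)$. (If $\gamma_2(\mathcal M)=0$, then $\mathcal M$ is a singleton and this is still possible.) For $M\in\mathcal M$, let $M_r$ be a nearest point to $M$ in the $r$-th set. Then $M_r\to M$, and the triangle inequality gives

$$
\sum_{r\ge1}2^{r/2}\|M_r-M_{r-1}\|\le2(1+\sqrt2)\,\gamma_2(\mathcal M). \tag{6}
$$

Define $N_r$ for $N\in\mathcal N$ in the same way.

Let $\ell\ge0$ be the integer with $u\le2^\ell<2u$. Telescoping $M_r^\top N_r$ and using $Z(A^\top)=Z(A)$, we get

$$
Z(M^\top N)=Z(M_\ell^\top N_\ell)+\sum_{r>\ell}\Big[Z\big((M_r-M_{r-1})^\top N_r\big)+Z\big((N_r-N_{r-1})^\top M_{r-1}\big)\Big]. \tag{7}
$$

Assign level $\ell$ to the first term and level $r$ to the two terms in the $r$-th bracket. A term of level $r$ is determined by at most three points, each from a fixed set of size at most $2^{2^r}$. As $M$ and $N$ vary, there are therefore at most $2\cdot8^{2^r}$ terms of level $r$.

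Apply (3) to each term of level $r=\ell$, and (4) to each term of level $r>\ell$, in both cases with $8\cdot2^r$ in place of $u$. The probability that any of these bounds fails is at most

$$
\sum_{r\ge\ell}2\cdot8^{2^r}\cdot4e^{-8\cdot2^r}\le8\sum_{r\ge\ell}e^{-5\cdot2^r}\le16e^{-5u}\le\tfrac13e^{-u}.
$$

Suppose none fails. Since $\|M_\ell^\top N_\ell\|_F\le\sigma$ and $\|M_\ell^\top N_\ell\|\le U$, identity (7) gives, for all $M$ and $N$,

$$
|Z(M^\top N)|\lesssim\sqrt u\,\sigma+uU+\sum_{r>\ell}2^{r/2}\Big[\|M_r-M_{r-1}\|\,R(\mathcal N)+\|N_r-N_{r-1}\|\,R(\mathcal M)\Big].
$$

Now use (6) and its analogue for $\mathcal N$. $\square$

**3. Bounding the random radii.** The same lemma controls $R(\mathcal M)$ and $R(\mathcal N)$. Fix $u\ge1$. With probability at least $1-e^{-u}$, inequality (5) holds for all three pairs $(\mathcal M,\mathcal N)$, $(\mathcal M,\mathcal M)$ and $(\mathcal N,\mathcal N)$, each with its own $\sigma$ and $U$. We work on this event.

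Let $\mathcal A$ be $\mathcal M$ or $\mathcal N$. By (2), every $A\in\mathcal A$ satisfies $\|A\xi\|_2^2\le d_F(\mathcal A)^2+C_{\mathcal A,\mathcal A}(\xi)$. Hence

$$
R(\mathcal A)^2\lesssim d_F(\mathcal A)^2+C_{\mathcal A,\mathcal A}(\xi)\lesssim\gamma_2(\mathcal A)\,R(\mathcal A)+\big(d_F(\mathcal A)+\sqrt u\,d_{2\to2}(\mathcal A)\big)^2 .
$$

The radius $R(\mathcal A)$ is finite, and for nonnegative numbers $x^2\le ax+b^2$ implies $x\le a+b$. Thus

$$
R(\mathcal A)\lesssim\gamma_2(\mathcal A)+d_F(\mathcal A)+\sqrt u\,d_{2\to2}(\mathcal A).
$$

Substituting these two bounds turns the right side of (5) into exactly $W+\sqrt u\,V+uU$. Undoing the normalization, we obtain

$$
\mathbb P\Big(C_{\mathcal M,\mathcal N}(\xi)>c_1\big(W+\sqrt u\,V+uU\big)\Big)\le e^{-u}\qquad(u\ge1), \tag{8}
$$

where $c_1$ is an absolute multiple of $K$.

It remains to rewrite (8) in terms of $\epsilon$. If $U=0$, one of the sets is $\{0\}$ and (1) vanishes. Otherwise $V\ge U>0$, and we take

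$$
u=\min\Big\{\frac{\epsilon^2}{(3c_1V)^2},\ \frac{\epsilon}{3c_1U}\Big\},\qquad\text{so that}\qquad c_1\big(\sqrt u\,V+uU\big)<\epsilon .
$$

Then $\mathbb P(C_{\mathcal M,\mathcal N}(\xi)\ge c_1W+\epsilon)\le2e^{-u/2}$. For $u\ge1$ this follows from (8), and for $u<1$ the right side exceeds $1$. This proves Theorem 3.1 with $c_2=\frac12\min\{(3c_1)^{-2},(3c_1)^{-1}\}$. $\blacksquare$

## 4 Applications

### 4.1 Dependent Coordinates

Independence entered Section 3.1 only through Theorem 2.1, so we have proved the following.

**Proposition 4.1.** *Theorem 3.1 and inequality (8) hold for every random vector satisfying (2) and (3), with constants depending only on $K$.*

For example, let $\xi$ be mean-zero and isotropic, and suppose it has the *convex concentration property* with constant $\kappa$. This means that for every convex $1$-Lipschitz function $f$ and every $t>0$,

$$
\mathbb P\big(|f(\xi)-\mathbb Ef(\xi)|\ge t\big)\le2e^{-t^2/\kappa^2}.
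$$

Adamczak (2015) proved that such a vector satisfies (3) with $K$ an absolute multiple of $\kappa^2$. Integrating the displayed tail for linear $f$ gives $\mathbb E\langle x,\xi\rangle^2\le2\kappa^2\|x\|_2^2$, and summing over the rows of $A$ gives (2). Theorem 3.1 therefore holds for these vectors.

### 4.2 Sketched Inner Products

The usual block-diagonal substitution gives the guarantee for sketches, now under the weaker hypothesis.

**Proposition 4.2.** *Let $\mathbf S=X/\sqrt b$ with $X\in\mathbb R^{b\times d}$. Suppose that the vector $\xi$ formed by concatenating the rows of $X$ is isotropic and satisfies (2) and (3). Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be sets of unit vectors, let $u\ge1$, and put $\Gamma=\gamma_2(\mathcal X)+\gamma_2(\mathcal Y)+\sqrt u$. With probability at least $1-e^{-u}$,*

$$
\sup_{x\in\mathcal X,\,y\in\mathcal Y}\big|\langle\mathbf Sx,\mathbf Sy\rangle-\langle x,y\rangle\big|\lesssim K\Big(\frac{\Gamma}{\sqrt b}+\frac{\Gamma^2}{b}\Big).
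$$

*Proof.* The matrix $M_x=b^{-1/2}I_b\otimes x^\top$ is linear in $x$ and satisfies $M_x\xi=\mathbf Sx$. Its norms are $\|M_x\|_F=\|x\|_2$ and $\|M_x\|=\|x\|_2/\sqrt b$. So $\mathcal M=\{M_x:x\in\mathcal X\}$ has $d_F(\mathcal M)=1$, $d_{2\to2}(\mathcal M)=1/\sqrt b$ and $\gamma_2(\mathcal M)=\gamma_2(\mathcal X)/\sqrt b$. The analogous identities hold for $\mathcal N=\{M_y:y\in\mathcal Y\}$.

It follows that $W+\sqrt u\,V+uU\le\Gamma/\sqrt b+\Gamma^2/b$. Isotropy gives $\mathbb E\langle\mathbf Sx,\mathbf Sy\rangle=\langle x,y\rangle$, and (8) finishes the proof. $\square$

## 5 Sum of Random Quadratic Forms

Deb et al. (2025, Theorem 5.1) treat sums of $T$ independent forms by running their analysis again. Such sums are already covered by Theorem 3.1.

**Theorem 5.1.** *Let $\xi_1,\dots,\xi_T$ be independent vectors, each satisfying Assumption 1. With $W,V,U,c_1,c_2$ as in Theorem 3.1, for every $\epsilon>0$,*

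$$
\mathbb P\bigg(\sup_{M\in\mathcal M,\,N\in\mathcal N}\Big|\sum_{t=1}^T\big(\xi_t^\top M^\top N\xi_t-\mathbb E\,\xi_t^\top M^\top N\xi_t\big)\Big|\ge c_1\sqrt T\,W+\epsilon\bigg)\le2\exp\Big(-c_2\min\Big\{\frac{\epsilon^2}{TV^2},\frac\epsilon U\Big\}\Big).
$$

*Proof.* Apply Theorem 3.1 to the concatenation of $\xi_1,\dots,\xi_T$ and the sets $\{I_T\otimes M\}$ and $\{I_T\otimes N\}$. The linear map $A\mapsto I_T\otimes A$ preserves the operator norm, and hence $\gamma_2$. It multiplies the Frobenius norm by $\sqrt T$. So $W$ and $V$ grow by a factor of at most $\sqrt T$, and $U$ is unchanged. $\square$

**Remark 5.1.** The exponent $\epsilon/U$ improves on the $\epsilon/(\sqrt T\,U)$ of Deb et al. Their statement is printed without the prefactor $2$. Some prefactor larger than $1$ is needed: for singletons $W=0$, and for discrete $\xi_t$ the probability can equal $1$ when $\epsilon$ is small.

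## 6 Conclusion

The uniform bound for sketched bilinear forms follows from concentration of a single quadratic form. Separating the largest singular values replaces the sub-exponential term in the Hanson–Wright inequality by a random sub-Gaussian scale. One chaining estimate then controls both the bilinear process and that scale. Any other sketching distribution for which (2) and (3) can be verified inherits the full two-set bound.

## Appendix A: Related Works

**Suprema of chaos processes.** Generic chaining and the general $\gamma_1+\gamma_2$ bound for chaos are due to Talagrand (see Talagrand, 2014). The closest argument to ours is that of Krahmer et al. (2014). Their Lemma 3.2 contains the telescoping (7) for the decoupled one-set process, started at a level matched to the moment being estimated. Their Corollary 3.3 solves a quadratic inequality for $\mathbb E\sup_A\|A\xi\|_2$, as our Step 3 does pointwise.

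Dirksen (2015) developed the choice of starting level into a general method for tail bounds. The use of two admissible sequences for the bilinear process comes from Deb et al. (2025). Banerjee et al. (2019) extended the one-set bound to a martingale-type model of dependence, which differs from the setting of Section 4.1.

**Separating large and small terms.** Bounding about $u$ large terms by Cauchy–Schwarz and the rest by concentration is a classical device. It appears in Montgomery-Smith (1990) for Rademacher sums and in Mendelson (2016) for product empirical processes. Liu and Qu (2026, Appendix B.4) use a head and tail split for a finite family of Gaussian quadratic forms. Lemma 3.2 applies the device to singular values and keeps $\|A\xi\|_2$ as a random scale. We are not aware of an earlier statement of this lemma, or of its use in place of decoupling.

In a related spirit, Liaw et al. (2016) avoid $\gamma_1$ for matrices with independent sub-Gaussian rows by proving that the centered norm process has sub-Gaussian increments.

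## Appendix B: Proof of Theorem 2.1

The inequality goes back to Hanson and Wright (1971). We follow the proof of Ziemann (2025), with cruder constants, to make the paper self-contained. It uses no decoupling either.

By scaling, take $L=1$. Letting $\lambda\to0$ in the definition gives $\mathbb E\xi_j^2\le1$. Since the coordinates are independent and centered, (2) follows. For (3), let $g$ be a standard Gaussian vector independent of $\xi$.

*Diagonal matrices.* We have $\mathbb Ee^{\xi_j^2/4}=\mathbb Ee^{g_j\xi_j/\sqrt2}\le\mathbb Ee^{g_j^2/4}=\sqrt2$. So $Y_j=\xi_j^2-\mathbb E\xi_j^2$ satisfies $\mathbb Ee^{|Y_j|/4}\le\sqrt2\,e^{1/4}\le2$. For $|a|\le\frac14$, expanding the exponential and using $\mathbb EY_j=0$ gives

$$
\mathbb Ee^{aY_j}\le1+16a^2\big(\mathbb Ee^{|Y_j|/4}-1\big)\le e^{16a^2}.
$$

By independence, every diagonal matrix $D$ with $\|D\|\le\frac14$ satisfies

$$
\mathbb Ee^{Z(D)}\le e^{16\|D\|_F^2}. \tag{9}
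$$

*Zero-diagonal matrices.* Let $B$ be symmetric with zero diagonal and $\|B\|\le\frac14$. Then $Z(B)=\xi^\top B\xi$ is affine in each coordinate. Since $\mathbb Ee^{\lambda\xi_j}\le\mathbb Ee^{\lambda g_j}$ for all $\lambda$, replacing the coordinates one at a time gives $\mathbb Ee^{Z(B)}\le\mathbb Ee^{g^\top Bg}$.

The eigenvalues $\mu_j$ of $B$ sum to zero, so $g^\top Bg$ has the law of $\sum_j\mu_j(g_j^2-1)$. The diagonal case, applied to $g$, now shows that (9) also holds for $B$.

*General matrices.* Suppose $\|A\|\le\frac1{16}$. Write $(A+A^\top)/2=D+B$, with $D$ diagonal and $B$ zero on the diagonal. Then $\|2D\|,\|2B\|\le\frac14$ and $\|D\|_F^2+\|B\|_F^2\le\|A\|_F^2$. By Cauchy–Schwarz,

$$
\mathbb Ee^{Z(A)}\le\big(\mathbb Ee^{Z(2D)}\,\mathbb Ee^{Z(2B)}\big)^{1/2}\le e^{32\|A\|_F^2}.
$$

Finally, for arbitrary $A\ne0$ and $u>0$, put $s=\sqrt u\,\|A\|_F+u\|A\|$ and $\lambda=u/(16s)$. Then $\|\lambda A\|\le\frac1{16}$ and $32\|\lambda A\|_F^2\le u$. Markov's inequality applied to $e^{Z(\pm\lambda A)}$ gives

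$$
\mathbb P\big(|Z(A)|>32s\big)\le2e^{-32\lambda s+u}=2e^{-u},
$$

which is (3). $\square$
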